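# On the Shape of Marginally Stable Wells in Even Spherical Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellke showed that in even spherical spin glasses without marginal stability, the $\delta$-approximate ground states form separated wells of diameter $O(\sqrt{\delta N})$, each with one critical point. We determine what replaces this picture in the marginally stable even models that still have an overlap gap just below $1$. These models are indexed by an integer $k\ge1$, and we realize every $k$ by a polynomial 1-RSB mixture. The largest well has diameter of order $\delta^{1/(4k+2)}\sqrt N$. The optimal uniform rate at which the energy drops away from near-ground states is the $(2k+4)$-th power of the distance, so it is never quartic. For non-degenerate strictly 1-RSB mixtures with $k\ge2$, a single cluster contains exponentially many connected components. Throughout, $N\to\infty$ before $\delta\to0$.

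## 1 Introduction

Near a non-degenerate maximum, the Hessian determines the shape of a landscape. Near a marginally stable maximum it does not: the landscape may be flat over macroscopic distances, or it may form a well of higher order. Sellke [Sel24] characterized marginal stability of near-ground states in spherical spin glasses, and described the wells of even models when it is absent. His work leaves an intermediate case, in which the Hessian is marginal but near-ground states still form small clusters [Sel24, Remarks 1.16 and 1.17]. We find the sharp exponents in this case, and construct examples showing that no power-law bound on the wells holds across all of it.

Let $R(x,x')=\langle x,x'\rangle/N$ and $\mathcal S_N=\{\sigma\in\mathbb R^N:R(\sigma,\sigma)=1\}$. For independent standard Gaussian tensors $G^{(p)}$, set
$$
H_N(x)=\sum_{p\ge1}\frac{\gamma_p}{N^{(p-1)/2}}\langle G^{(p)},x^{\otimes p}\rangle,\qquad \xi(q)=\sum_{p\ge1}\gamma_p^2q^p .
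$$
Then $\mathbb E H_N(x)H_N(x')=N\xi(R(x,x'))$. The mixture $\xi$ is non-linear, with radius of convergence above $1$. It is *even* if $\gamma_p=0$ for all odd $p$, including $p=1$. Write $\mathrm{GS}$ for the limit in probability of $\max_{\mathcal S_N}H_N/N$, and
$$
A_\delta=\{\sigma\in\mathcal S_N:H_N(\sigma)/N\ge \mathrm{GS}-\delta\}.
$$

For $I=[s,t]$, let $\mathcal Z(I)$ consist of the positive, continuous, non-increasing, concave functions on $I$. Each $y\in\mathcal Z(I)$ defines a measure on $[s,t)$ by $\nu_y([s,u])=-y'(u+)$.

**Proposition 1.1** ([CS17, JT17]; see [Sel24, Propositions 1.1 and 1.13]). *We have*
$$
\mathrm{GS}=\min_{y\in\mathcal Z([0,1])}\mathcal Q(y),\qquad \mathcal Q(y)=\frac12\Big(\xi'(0)y(0)+\int_0^1\big(\xi''y+y^{-1}\big)\Big).
$$
*The minimizer $z$ is unique. With*
$$
g(s)=\int_s^1(t-s)\big(z(t)^{-2}-\xi''(t)\big)\,dt,
$$
*it is characterized by $g'(0)=-\xi'(0)$, $g\ge0$ and $\int g\,d\nu_z=0$. The set $T=\{g=0\}$ is a finite union of closed intervals, some of which may be points.*

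Our $z$ is the function $\hat\zeta$ of [Sel24]. From now on $\xi'(0)=0$, except in auxiliary models. We call $\xi$ *1-RSB* if $z$ is affine and non-constant, and *strictly 1-RSB* if $T=\{0,1\}$.

### 1.1 Main Results

Suppose $1$ is isolated in $T$. Then $z$ is affine near $1$, with slope $-m<0$ (see Subsection 1.5), so $g$ is analytic there. Define the *contact order* $k=k(\xi)\in\{0,1,2,\dots\}$ by
$$
g(1-\varepsilon)\asymp\varepsilon^{k+2}\qquad(\varepsilon\downarrow0).\tag{1.1}
$$
If $1$ is not isolated in $T$, set $k=\infty$.

By [Sel24, Proposition 1.2], the upper edge of the bulk Hessian spectrum at near-ground states is $-z(1)\big(\sqrt{\xi''(1)}-1/z(1)\big)^2$. Thus marginal stability holds exactly when $k\ge1$. For even $\xi$ with $k=0$, the components of $A_\delta$ are well separated, have diameter $O(\sqrt{\delta N})$, and contain one critical point each [Sel24, Corollary 1.5]. For $k=\infty$, near-ground states occur at every overlap close to $1$ [HS23, Corollary 1.7]. We treat $1\le k<\infty$.

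An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cN}$ for large $N$, where $c>0$ may depend on all fixed parameters. The positive constants $C,\kappa,\varepsilon_0$ depend only on $\xi$, and $C,\kappa$ may change between lines.

**Theorem 1.2.** *Let $\xi$ be even with $1\le k<\infty$. For each sufficiently small $\delta>0$, the following hold w.o.p.*

*(a) The relation $R(\sigma,\tau)\ge1-\varepsilon_0$ is an equivalence relation on $A_\delta$. Its classes, called clusters, have diameter at most $C\delta^{1/(4k+2)}\sqrt N$.*

*(b) Some connected component of $A_\delta$ has diameter at least $\kappa\delta^{1/(4k+2)}\sqrt N$.*

Each component lies in one cluster, so the exponent is sharp for both. Every exponent occurs, already for the simplest non-trivial Parisi measures.

**Theorem 1.3.** *For every $k\ge1$ there is an even polynomial mixture with at most $k+3$ terms which is strictly 1-RSB, has $g''(0)>0$, and has contact order $k$.*

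In these examples near-ground states are marginally stable, and any two of them are nearly parallel or nearly orthogonal by [AC18, Theorem 6]. Even so, no bound $C(\xi)\delta^{\alpha}\sqrt N$ on the wells holds with a universal $\alpha>0$.

A different exponent governs the landscape as seen from the top of a well. Define the *depth*
$$
D_\varepsilon(\sigma)=\mathrm{GS}-\max\{H_N(\tau)/N:\tau\in\mathcal S_N,\ R(\sigma,\tau)=1-\varepsilon\}.
$$

**Theorem 1.4.** *Let $\xi$ be even with $1\le k<\infty$, and fix $\delta\in(0,1)$.*

*(a) W.o.p., every $\sigma\in A_\delta$ and every $\varepsilon\le\varepsilon_0$ satisfy $D_\varepsilon(\sigma)\ge\frac m2g(1-\varepsilon)-C\sqrt\delta$.*

*(b) For fixed $\varepsilon\in(0,\varepsilon_0]$, w.o.p. some $\sigma\in A_\delta$ satisfies*
$$
D_\varepsilon(\sigma)\le\frac m2g(1-\varepsilon)+C\varepsilon^{2k+1}.\tag{1.2}
$$

*(c) If $\xi$ is 1-RSB and $\delta$ is small depending on $\varepsilon$, then w.o.p. (1.2) holds for every $\sigma\in A_\delta$.*

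So as $\delta\to0$, the largest energy drop guaranteed at distance $d\sqrt N$ from all near-ground states has order $Nd^{2k+4}$. For $k\ge2$ the leading constant is identified too. For $k=0$ the drop has order $Nd^2$ by [Sel24, Theorem 1.3]. Hence the finite exponents arising in even models are exactly
$$
2,\ 6,\ 8,\ 10,\ \dots
$$
Whenever the quadratic term vanishes, the quartic term vanishes with it.

**Corollary 1.5.** *In the setting of Theorem 1.2, w.o.p. the cluster of a global maximizer has diameter at most $C\delta^{1/(2k+4)}\sqrt N$. If $\xi$ is 1-RSB, this diameter is also at least $\kappa\delta^{1/(2k+4)}\sqrt N$.*

For $k\ge2$, the ground state therefore lies in a cluster of much smaller diameter than the largest one. Our last result concerns the possibility, left open in [Sel24, Remark 1.17], that clusters are disconnected and contain many critical points.

**Theorem 1.6.** *Let $\xi$ be even and strictly 1-RSB, with $g''(0)>0$ and $2\le k<\infty$. For each sufficiently small $\delta>0$ there is $c>0$ such that w.o.p. some cluster contains at least $e^{cN}$ connected components of $A_\delta$, and hence at least $e^{cN}$ local maxima.*

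The condition $1\le k<\infty$ imposes equalities on $\xi$, so these are boundary cases, and Theorem 1.3 is needed to know that they all exist. Outside the 1-RSB case, we do not claim that (1.2) holds at every near-ground state.

### 1.2 Connections to Earlier Work

Auffinger and Chen [AC18] used two-replica interpolation to exclude overlaps between near-ground states. As noted in [Sel24, Remark 1.17], such bounds give clusters of diameter $o_\delta(1)\sqrt N$ when $k<\infty$. Theorem 1.2(a) makes this argument quantitative, and Theorem 1.2(b) shows that the resulting exponent is exact. For a special class of mixtures, the quadratic picture appeared earlier in [BSZ20]. Our examples are built from the logarithmic mixture in [Sel24, Remark 1.15], an exceptional case credited there to Zeng.

The depth is a zero-temperature Franz–Parisi potential. Dembo and Subag [DS24] computed the positive-temperature potential of generic models with strictly finite RSB, using a multi-level Kac–Rice formula. Our conditioning arguments follow their approach and that of Huang and Sellke [HS23]. In particular, the vanishing of the annealed complexity at a 1-RSB ground state, the use of a 1-RSB trial function on bands, and the decomposition along $T$ are ideas from [HS23], which builds on Subag's TAP approach.

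In the physics literature, Kent-Dobias [KD23] used replicas to count stationary points near a typical marginal minimum. He found that the term of order $(1-q)^2$ in this complexity cancels at the threshold energy. This parallels the absence of quartic wells above.

### 1.3 Proof Ideas

For $1\le k<\infty$, the function $z$ differs from the full RSB profile $(\xi'')^{-1/2}$ by $O(\varepsilon^k)$ on $[1-\varepsilon,1]$. Quadratic effects of this difference have size $\varepsilon^{2k+1}$, while the linear effect $g(1-\varepsilon)$ has size $\varepsilon^{k+2}$. Two equally weighted replicas detect the first quantity. A replica of small weight, placed near a ground state, detects the second.

To build a wide component, we start at the ground state of a slightly smaller sphere and run a continuous family of Subag's Hessian ascents [Sub21]. To build many components, we start at the same point and use the near-maximizers on its orthogonal band. A conditional computation shows that each is surrounded by a barrier of depth at least $\kappa\varepsilon^{k+2}$, which exceeds $\delta\asymp\varepsilon^{2k+1}$ when $k\ge2$. The examples come from Gauss–Radau quadrature.

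### 1.4 Technical Preliminaries

We use Gaussian concentration of maxima without comment, together with the following results.

**Proposition 1.7.** *Fix a mixture of any parity and $\eta>0$.*

1. [HS23, Proposition 2.12] *W.o.p., $\|\nabla^jH_N(x)\|_{\rm op}\le CN^{1-j/2}$ for $j\le3$ and $R(x,x)\le1$. Such bounds persist under linear conditioning if the conditional mean satisfies them.*
2. [Sel24, Proposition 1.2] *For small $\delta$, w.o.p. every $\sigma\in A_\delta$ has radial derivative $R(\sigma,\nabla H_N(\sigma))$ within $\eta$ of $r=z(1)\xi''(1)+1/z(1)$.*
3. [Sub21]; see [Sel24, Lemma 1.11]. *Fix $q\in(0,1]$. W.o.p., for all $x$ with $R(x,x)=q$, the form $\nabla^2H_N(x)$ on $x^\perp$ has $\Omega(N)$ eigenvalues above $2\sqrt{\xi''(q)}-\eta$.*
4. [HS23, Proposition 2.8] *If $\xi$ is strictly 1-RSB and $\xi(2)<\infty$, then w.o.p. $A_\eta$ contains $e^{cN}$ points with pairwise overlaps in $[-\eta,\eta]$.*

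By the first item and a finite net, estimates on maxima at each fixed overlap hold simultaneously at all overlaps, up to an arbitrarily small error.

Let $H^s$ be a Hamiltonian with covariance $N\xi_s(R(v,v'))$, where $\xi_s(u)=\xi(s+u)-\xi(s)-\xi'(s)u$. Fix $x$ with $R(x,x)=s$ and expand $H_N(x+v)$ in $v\perp x$. The terms of degree $0$, degree $1$ and degree at least $2$ use disjoint sets of Gaussian coefficients, and the last form a copy of $H^s$. The same operation, applied to $H^s$ at a point with $R(x,x)=t-s$, produces $H^t$. Losing a bounded number of dimensions does not affect our estimates.

For $I=[s,t]$ and $h\ge0$, put
$$
\mathcal Q_I^h(y)=\frac12\Big(hy(s)+\int_I(\xi''y+y^{-1})\Big),\qquad E_I^h=\min_{\mathcal Z(I)}\mathcal Q_I^h,\qquad E_I=E_I^0.
$$
On the sphere $R(v,v)=t-s$, the field $H^s$ has mixture $\xi_I(u)=\xi_s((t-s)u)$. If we add $\langle\mathbf g,v\rangle$ for an independent $\mathbf g\sim\mathcal N(0,hI_N)$, its ground state energy is $E_I^h$. This follows from Proposition 1.1 by the substitution $y(s+(t-s)u)=(t-s)\hat y(u)$, which preserves slopes and the values of $g$.

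### 1.5 Properties of the Variational Problem

The next lemma bounds how far a trial function is from optimal.

**Lemma 1.8.** *Let $\phi\ge0$ be $C^1$ and piecewise $C^2$ on $I=[s,t]$, with $\phi(t)=\phi'(t)=0$, $\phi'(s)=-h$ and $\xi''+\phi''\ge0$. If $y_0\in\mathcal Z(I)$ and $\int\phi\,d\nu_{y_0}=0$, then*
$$
\mathcal Q_I^h(y_0)-E_I^h\le\frac12\int_Iy_0^3\big(\xi''+\phi''-y_0^{-2}\big)^2 .
$$

*Proof.* For $y\in\mathcal Z(I)$, integration by parts gives
$$
\int_I\phi''y=hy(s)-\int\phi\,d\nu_y.\tag{1.3}
$$
With $\rho=\xi''+\phi''$, it follows that $2\mathcal Q_I^h(y)=\int_I(\rho y+y^{-1})+\int\phi\,d\nu_y$. The claim now follows from
$$
0\le\rho y+y^{-1}-2\sqrt\rho\le y^3(\rho-y^{-2})^2.\qquad\square\tag{1.4}
$$

Taking $\phi=g$ in (1.3) gives $\int_0^1g''z=0$, so $\mathrm{GS}=\int_0^11/z$. Also $g'=0$ on $T$.

Suppose $z$ is constant on $[0,t]$ for some positive $t\in T$. Then $g'(u)=u/z(0)^2-\xi'(u)$ is concave there and vanishes at both ends. So $g$ is non-decreasing on $[0,t]$, and therefore vanishes on it. Applying this to $t=\min T$ shows $0\in T$. Applying it to $t=1$ shows $m>0$ whenever $k<\infty$.

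Call $I=[s,t]$ a *one-step interval* if there is an affine $y\in\mathcal Z(I)$ such that
$$
g_I(u)=\int_u^t(u'-u)\big(y^{-2}-\xi''\big)(u')\,du'
$$
satisfies $g_I\ge0$ and $g_I(s)=g_I'(s)=0$. By Proposition 1.1, $y$ then attains $E_I$. The conditions at $s$ say that $y^{-2}-\xi''$ is orthogonal in $L^2(I)$ to affine functions. Hence
$$
\xi'(t)-\xi'(s)=\frac{t-s}{y(s)y(t)},\qquad E_I=\int_I\xi''y=\int_I\frac1y.\tag{1.5}
$$
The closure of any gap of $T$ is a one-step interval, with $y=z$ and $g_I=g$. So is $[0,1]$ for a 1-RSB or purely quadratic mixture.

## 2 Proofs of Main Results

In this section $1\le k<\infty$. Let $q_*=\max(T\setminus\{1\})$, and take $\varepsilon_0<(1-q_*)/2$ sufficiently small. By (1.1) and analyticity,
$$
g^{(j)}=O(\varepsilon^{k+2-j})\quad\text{on }[1-2\varepsilon,1],\qquad j=0,1,2.\tag{2.1}
$$

### 2.1 Two-Replica Bounds

We need the upper bound in the vector Parisi formula. The form below follows from the published one by setting $Z(t)=L-\int_0^t\alpha\Phi'$.

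**Proposition 2.1** ([AZ22, Theorem 3], Theorem 6 in the arXiv version). *Let $\xi$ be even, $\lambda_1,\lambda_2>0$ and $q\in(0,1)$. Let $\Phi$ be a piecewise linear path of symmetric matrices from $0$ to $\left(\begin{smallmatrix}1&q\\q&1\end{smallmatrix}\right)$, non-decreasing in the positive semi-definite order and parametrized by its trace. Let $\alpha\ge0$ be bounded and non-decreasing, and let $Z$ be a Lipschitz positive definite path with $Z'=-\alpha\Phi'$. Then the limit of*
$$
\frac1N\max_{R(\sigma,\tau)=q}\big(\lambda_1H_N(\sigma)+\lambda_2H_N(\tau)\big)
$$
*is at most*
$$
\frac12\sum_{i,j}\int\Big(\lambda_i\lambda_j\xi''(\Phi_{ij})Z_{ij}+(Z^{-1})_{ij}\Big)\,d\Phi_{ij}.
$$

The following consequence is a bound of Guerra–Talagrand type; compare [AC18, Theorem 11]. It allows a limited failure of concavity at $q$.

**Lemma 2.2.** *Let $\xi$ be even and $\lambda\in(0,1]$. Suppose $y$ is positive and continuous on $[0,1]$, belongs to $\mathcal Z([0,q])$, and has constant slope $-m'$ on $[q,1]$, where $-y'(q-)\le(1+\lambda)m'$. Then*
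$$
\lim_{N\to\infty}\frac1N\max_{R(\sigma,\tau)=q}\big(H_N(\sigma)+\lambda H_N(\tau)\big)\le(1+\lambda)\mathcal Q(y).
$$

*Proof.* Let $J$ be the all-ones matrix and $w=y(q)$. Concatenate the following three pieces, and reparametrize by the trace.

| Range of $u$ | $\Phi$ | $\alpha$ | $Z$ |
|---|---|---|---|
| $[0,q]$ | $uJ$ | $-y'(u)/(1+\lambda)$ | $\mathrm{diag}(w,w/\lambda)+\frac{y(u)-w}{1+\lambda}J$ |
| $[q,1]$ | $qJ+\mathrm{diag}(u-q,0)$ | $m'$ | $\mathrm{diag}(y(u),w/\lambda)$ |
| $[q,1]$ | $qJ+\mathrm{diag}(1-q,u-q)$ | $m'/\lambda$ | $\mathrm{diag}(y(1),y(u)/\lambda)$ |

These are admissible in Proposition 2.1 with $(\lambda_1,\lambda_2)=(1,\lambda)$. On the first piece $\sum\lambda_i\lambda_jZ_{ij}=(1+\lambda)y$, and the Sherman–Morrison formula gives $\sum(Z^{-1})_{ij}=(1+\lambda)/y$. So the three integrands equal $\xi''y+y^{-1}$ multiplied by $1+\lambda$, $1$ and $\lambda$ respectively. $\square$

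*Proof of Theorem 1.2(a).* Put $q=1-\varepsilon$ with $\varepsilon\le\varepsilon_0$. Take $\lambda=1$ and $y(u)=z(u)+\vartheta(u-q)_+$, which is allowed for $0\le\vartheta\le m/2$. Since $(z+p)^{-1}\le z^{-1}-pz^{-2}+p^2z^{-3}$ for $p\ge0$,
$$
2\mathcal Q(y)\le2\,\mathrm{GS}-\vartheta g(q)+\frac{\vartheta^2\varepsilon^3}{3z(1)^3}.
$$
If $\vartheta$ is a small multiple of $\varepsilon^{k-1}$, the right side is at most $2\,\mathrm{GS}-\kappa\varepsilon^{2k+1}$.

By a net argument, w.o.p. no two points of $A_\delta$ have $1-R(\sigma,\tau)\in[C\delta^{1/(2k+1)},\varepsilon_0]$. For small $\delta$, transitivity follows from the triangle inequality. The diameter bound follows from $\|\sigma-\tau\|^2=2N(1-R(\sigma,\tau))$. $\square$

*Proof of Theorem 1.4(a).* Now take $y=z+\lambda(z-z(q))_+$. Since $\int_0^1g''=\int_0^1g''z=0$,
$$
\int_0^qg''\cdot(z-z(q))=m\int_q^1(u-q)g''(u)\,du=mg(q).
$$
Thus $\mathcal Q(y)=\mathrm{GS}-\frac\lambda2mg(q)+O(\lambda^2)$, uniformly in $q$. By Lemma 2.2 and a net argument, w.o.p. all $\sigma\in A_\delta$ and $\tau\in\mathcal S_N$ with $q=R(\sigma,\tau)\ge1-\varepsilon_0$ satisfy
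$$
H_N(\tau)/N\le\mathrm{GS}-\tfrac m2g(q)+C\lambda+2\delta/\lambda.
$$
Choose $\lambda=\sqrt\delta$. $\square$

### 2.2 Construction of a Wide Component

**Lemma 2.3.** *For $q=1-\varepsilon$ with $\varepsilon\le\varepsilon_0$,*
$$
E_{[0,q]}+\int_q^1\sqrt{\xi''}\ge\mathrm{GS}-C\varepsilon^{2k+1}.
$$

*Proof.* Let $\chi:[0,q]\to[0,1]$ be smooth, equal to $1$ on $[0,1-2\varepsilon]$ and to $0$ near $q$, with $|\chi^{(j)}|\le C\varepsilon^{-j}$ for $j\le2$. Apply Lemma 1.8 on $[0,q]$ with $h=0$, $\phi=\chi g$ and $y_0=z$. The function $\xi''+\phi''-z^{-2}$ vanishes on $[0,1-2\varepsilon]$, and is $O(\varepsilon^k)$ elsewhere by (2.1). In particular $\xi''+\phi''>0$. Therefore
$$
E_{[0,q]}\ge\mathcal Q^0_{[0,q]}(z)-C\varepsilon^{2k+1}.
$$
By (1.4), also $\int_q^1\sqrt{\xi''}\ge\mathcal Q^0_{[q,1]}(z)-C\varepsilon^{2k+1}$. Add the two bounds. $\square$

**Lemma 2.4.** *Fix $q\in(0,1)$ and $\eta>0$. W.o.p., for each $x$ with $R(x,x)=q$ there is a continuous path in $\mathcal S_N$ whose endpoints have overlap $q$, and along which*
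$$
H_N\ge H_N(x)+N\Big(\int_q^1\sqrt{\xi''}-2\eta\Big).
$$

*Proof.* Divide $[q,1]$ into equal steps of small length $\Delta$, and begin with the constant path $x$. Suppose we have a continuous path $x(t)$, $t\in[0,1]$, on the sphere $R(x,x)=u$.

Take a fine partition $0=t_0<\dots<t_n=1$. By Proposition 1.7(3), we can successively choose unit vectors $v_i\perp x(t_i)$ in the span of the eigenvectors with eigenvalue above $2\sqrt{\xi''(u)}-\eta$, subject to these linear constraints:

- $v_i$ is orthogonal to $\nabla H_N(x(t_i))$, $x(0)$ and $x(1)$;
- for $i\ge1$, it is also orthogonal to $v_0$, $v_{i-1}$ and $\nabla^2H_N(x(t_i))v_{i-1}$.

On $[t_{i-1},t_i]$, rotate from $v_{i-1}$ to $v_i$ along a quarter circle, project onto $x(t)^\perp$, and normalize. This defines a continuous unit vector $v(t)\perp x(t)$. The mesh may depend on $N$ and $H_N$, so by uniform continuity we can ensure
$$
|\langle\nabla H_N(x(t)),v(t)\rangle|\le1,\qquad\langle v(t),\nabla^2H_N(x(t))v(t)\rangle\ge2\sqrt{\xi''(u)}-2\eta.
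$$

The new path $x(t)+\sqrt{\Delta N}\,v(t)$ lies on the sphere $R(x,x)=u+\Delta$, and the overlap of its endpoints is unchanged. By Taylor's formula, $H_N/N$ increases at every $t$ by at least $\Delta(\sqrt{\xi''(u)}-\eta)-C\Delta^{3/2}-o(1)$. Sum over the steps. $\square$

*Proof of Theorem 1.2(b).* Choose $\varepsilon$ so that the error in Lemma 2.3 equals $\delta/2$. Apply Lemma 2.4 with $\eta=\delta/8$ at a maximizer of $H_N$ on $R(x,x)=1-\varepsilon$. W.o.p. the resulting path lies in $A_\delta$. Its endpoints are at distance $\sqrt{2\varepsilon N}\asymp\delta^{1/(4k+2)}\sqrt N$. $\square$

### 2.3 Conditioning at Critical Points

The two lemmas in this subsection do not require evenness. The first transfers conditional estimates to actual critical points.

**Lemma 2.5.** *Let $F$ be a Hamiltonian without external field for which $[0,1]$ is a one-step interval. Let $\mathcal B(x)$ be measurable events determined by $x$ and by a field jointly Gaussian with $F$. Suppose that for some $\eta,c>0$,*
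$$
\mathbb P\big[\mathcal B(x)\mid\nabla_{\rm sp}F(x)=0,\ F(x)=Ne',\ R(x,\nabla F(x))=r'\big]\le e^{-cN}
$$
*for all $x\in\mathcal S_N$ and all attainable $(e',r')$ within $\eta$ of $(\mathrm{GS},r)$. Here $\nabla_{\rm sp}$ is the spherical gradient. Then for some $\delta>0$, w.o.p. $\mathcal B(x)$ fails at every critical point $x\in A_\delta$ of $F$. The constants depend only on $\eta$, $c$ and the mixture.*

*Proof.* All notation refers to $F$. Write $z_0=z(0)$, $z_1=z(1)$ and $m=z_0-z_1$. By Proposition 1.7(2), it suffices to count critical points with $(e',r')$ within some small $\eta'\le\eta$ of $(\mathrm{GS},r)$. We bound the three factors in the Kac–Rice formula [HS23, Section 2.4]. All rates below are up to errors that vanish with $\eta'$.

First, the area of the sphere times the density of the gradient at $0$ has exponential rate $\frac12(1-\log\xi'(1))$. By (1.5) this is $\frac12(1+\log(z_0z_1))$.

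Second, (1.5) gives $\mathrm{GS}=m\xi(1)+z_1\xi'(1)$ and $r=z_0\xi'(1)+z_1\xi''(1)$. So the centered Gaussian $mF(x)+z_1\langle x,\nabla F(x)\rangle$ has variance $N\Lambda$, where
$$
\Lambda=m\,\mathrm{GS}+z_1r=\log(z_0/z_1)+1+z_1^2\xi''(1).
$$
It is independent of the spherical gradient, and equals $N(\Lambda+O(\eta'))$ at the points being counted. This contributes rate at most $-\Lambda/2$.

Third, the conditional spherical Hessian is $\sqrt{\xi''(1)}\,\mathrm{GOE}-r'I$. By Gaussian concentration for the spectral statistic $\log\max(|\cdot|,\iota)$, with $\iota\downarrow0$, the $L^2$ norm of its determinant has rate at most the logarithmic potential of the semicircle law. Since $g''(1)\ge0$, we have $z_1^2\xi''(1)\le1$. The potential at $r$ is then $-\log z_1+\frac12z_1^2\xi''(1)$.

The three rates sum to zero. By Cauchy–Schwarz, the event $\mathcal B(x)$ contributes a further $-c/2$. Take $\eta'$ small and apply Markov's inequality. $\square$

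Next let $n\in\{1,2\}$ and $0=a_0<\dots<a_n=1$. Suppose each $[a_{j-1},a_j]$ is a one-step interval, with minimizer $y_j$ of slope $-m_j$ and minimum $E_j$. Fix $x_0=0,x_1,\dots,x_n$ with $R(x_i,x_j)=a_{\min(i,j)}$. Define
$$
F_j(v)=H_N(x_{j-1}+v)-H_N(x_{j-1}),\qquad v\perp x_{j-1},\quad R(v,v)=a_j-a_{j-1}.
$$
*Conditioning at level $j$* means conditioning on $x_j-x_{j-1}$ being a critical point of $F_j$, and on the values of $F_j(x_j-x_{j-1})/N$ and $R(\nabla H_N(x_j),x_j-x_{j-1})$. We require these values to be within a given tolerance of
$$
E_j\qquad\text{and}\qquad r_j=(a_j-a_{j-1})\big(y_j(a_j)\xi''(a_j)+1/y_j(a_j)\big).
$$
These are the numbers $\mathrm{GS}$ and $r$ for the mixture $\xi_{[a_{j-1},a_j]}$.

A *slice* is a non-empty set $\{\tau\in\mathcal S_N:R(\tau,x_j)=b_j\text{ for all }j\}$. With $b_0=0$ and $\beta_j=(b_j-b_{j-1})/(a_j-a_{j-1})$, put
$$
s=\sum_j\beta_j(b_j-b_{j-1}),\qquad P=\sum_j\frac{(\xi'(b_j)-\xi'(b_{j-1}))^2}{\xi'(a_j)-\xi'(a_{j-1})},\qquad h=\xi'(s)-P,
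$$
$$
\mu=\sum_j\Big(\beta_j\big[y_j(a_j)\xi'(b_j)-y_j(a_{j-1})\xi'(b_{j-1})\big]+m_j\big[\xi(b_j)-\xi(b_{j-1})\big]\Big).
$$

**Lemma 2.6.** *Fix $\eta>0$, and condition at all levels with sufficiently small tolerance. Then w.o.p., uniformly in the conditioned values, the maximum of $H_N/N$ on every slice is within $\eta$ of*
$$
V=\mu+E^h_{[s,1]},
$$
*where the last term is $0$ if $s=1$.*

*Proof.* Write $\tau=p+v$, with $p$ in the span of the $x_j$ and $v$ orthogonal to it. The slice determines $p$, and $R(p,p)=s$. Expand $H_N(p+v)$ by degree in $v$. The three parts remain independent under the conditioning, and the part of degree at least $2$ is an unaffected copy of $H^s$.

The linear part is $\langle\nabla^\perp H_N(p),v\rangle$, where $\nabla^\perp$ is the gradient orthogonal to the span. It is conditioned on $\nabla^\perp H_N(x_j)=0$ for all $j$. The increments $\nabla^\perp H_N(x_j)-\nabla^\perp H_N(x_{j-1})$ are independent. Per coordinate, they have variance $\xi'(a_j)-\xi'(a_{j-1})$ and covariance $\xi'(b_j)-\xi'(b_{j-1})$ with $\nabla^\perp H_N(p)$. Hence $\nabla^\perp H_N(p)$ is conditionally $\mathcal N(0,hI)$. In particular $h\ge0$.

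The constant part $H_N(p)/N$ has variance $O(1/N)$. We claim that at zero tolerance its conditional mean is $\mu$. As a function of $p$, the quantity $N\mu$ is a linear combination of the covariances of $H_N(p)$ with the conditioned variables
$$
H_N(x_j),\qquad\langle\nabla H_N(x_j),x_j-x_{j-1}\rangle,\qquad\langle\nabla H_N(x_{j-1}),x_j-x_{j-1}\rangle.
$$
So it suffices to check that $N\mu$ itself satisfies the conditions. Its gradient lies in the span. Its $j$-th summand vanishes, together with its first derivatives, when $b_j=b_{j-1}$. At $(b_{j-1},b_j)=(a_{j-1},a_j)$, (1.5) shows that this summand equals $E_j$, and that its derivative in $\beta_j$ at fixed $b_{j-1}$ is $r_j$. This proves the claim.

The mean is linear in the conditioned values, with coefficients independent of $N$, so a small tolerance changes it little. Proposition 1.1 and a net argument finish the proof. $\square$

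When $b_n=q\in(a_{n-1},1)$, set $w=y_n(q)$ and
$$
U=\mu+\frac12\Big(w\big(\xi'(q)-P\big)+\frac{q-s}w+\int_q^1(\xi''y_n+y_n^{-1})\Big).\tag{2.2}
$$
If $s\le q$, then $U=\mu+\mathcal Q^h_{[s,1]}(y_0)$ for the trial function $y_0(u)=y_n(\max(u,q))$. In that case $V\le U$.

### 2.4 The Depth of a Well

**Lemma 2.7.** *Let $\xi$ be 1-RSB, of any parity and any contact order. Take $n=1$ and $b_1=q=1-\varepsilon$. Then*
$$
U=\mathrm{GS}-\tfrac m2g(q)-\tfrac12z(0)z(q)z(1)g'(q)^2.\tag{2.3}
$$
*If $1\le k<\infty$ and $\varepsilon$ is small, then $V\ge\mathrm{GS}-\frac m2g(q)-C\varepsilon^{2k+1}$.*

*Proof.* Write $z_0=z(0)$ and $z_1=z(1)$. Here $s=q^2$, $P=z_0z_1\xi'(q)^2$ and $\mu=qz_1\xi'(q)+m\xi(q)$. Since $\int_0^q\xi''z=w\xi'(q)+m\xi(q)$,
$$
2(U-\mathrm{GS})=m\xi(q)+2qz_1\xi'(q)-wz_0z_1\xi'(q)^2+\frac{q(1-q)}w-\int_0^q\frac1z.
$$
Integrating $\xi''=z^{-2}-g''$ from $0$ gives
$$
\xi'(u)=\frac u{z_0z(u)}-g'(u),\qquad m\xi(q)=\int_0^q\frac1z-\frac q{z_0}-mg(q).\tag{2.4}
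$$
Substituting, we obtain
$$
2(U-\mathrm{GS})=-mg(q)-wz_0z_1g'(q)^2+\frac q{z_0w}\big(qz_1+(1-q)z_0-w\big).
$$
The last term vanishes because $z$ is affine. This proves (2.3).

For the lower bound, let
$$
h_0=\int_{q^2}^q(w^{-2}-z^{-2})=\frac{q^2}{z_0z(q^2)}-\frac{z_1q^2}{z_0w^2}.
$$
Then $h_0\asymp\varepsilon^2$ because $m>0$, and $h=h_0+O(\varepsilon^{k+1})$ by (2.1) and (2.4). Let $\phi$ be the $C^1$ function on $[q^2,1]$ which vanishes on $[q,1]$ and satisfies
$$
\phi''=\frac h{h_0}(w^{-2}-z^{-2})\ge0\quad\text{on }[q^2,q].
$$
Then $\phi\ge0$ and $\phi'(q^2)=-h$. Also $\nu_{y_0}$ is supported at $q$, where $\phi$ vanishes. Finally,
$$
\xi''+\phi''-y_0^{-2}=-g''+\Big(\frac h{h_0}-1\Big)(w^{-2}-z^{-2})\mathbf 1_{[q^2,q]}=O(\varepsilon^k).
$$
Lemma 1.8 gives $V\ge U-C\varepsilon^{2k+1}$. The claim follows since $g'(q)^2=O(\varepsilon^{2k+2})$. $\square$

Lemmas 2.5–2.7 together give the following statement for any 1-RSB mixture with $1\le k<\infty$, even or not.

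$(\ast)$ *For each small $\varepsilon$ there is $\delta>0$ such that w.o.p. (1.2) holds at every critical point in $A_\delta$.*

*Proof of Theorem 1.4(c).* A maximizer of $H_N$ on a cluster is a critical point. By Theorem 1.2(a), each $\sigma\in A_\delta$ lies within $C\delta^{1/(4k+2)}\sqrt N$ of such a point. Rotating one point to another and using Proposition 1.7(1) shows that $D_\varepsilon$ is $C/\sqrt N$-Lipschitz. Apply $(\ast)$ with $\delta$ small enough, and increase $C$. $\square$

*Proof of Theorem 1.4(b).* We reduce to the last gap of $T$. Fix a small $\Delta>0$. Choose points $0=t_0<\dots<t_\ell=q_*$ of $T$ such that each $[t_j,t_{j+1}]$ is either the closure of a gap, or lies in $T$ and has length at most $\Delta$. Let $W$ be the right side of (1.2), and put
$$
e_j=\int_{t_j}^1\frac1z-C'(q_*-t_j)\sqrt\Delta
$$
for a large $C'=C'(\xi)$. We prove the following by backward induction on $j$.

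*Claim.* For every $\eta>0$, w.o.p. there are $v,v'$ with $R(v,v)=R(v',v')=1-t_j$ and $R(v,v')=1-\varepsilon-t_j$ such that
$$
H^{t_j}(v)/N\ge e_j-\eta,\qquad H^{t_j}(v')/N\ge e_j-W-\eta.
$$

The mixture $\xi_{[q_*,1]}$ is 1-RSB, with the same $m$ and $k$, and with $g$ reparametrized. So the case $j=\ell$ is $(\ast)$ at its global maximizer, with $\varepsilon/(1-q_*)$ in place of $\varepsilon$.

For the inductive step, write $H=H^{t_j}$ and $d=t_{j+1}-t_j$. We define a field $F$ on the sphere $R(x,x)=d$.

- If $(t_j,t_{j+1})$ is a gap, let $F=H$. Its ground state energy is $\int_{t_j}^{t_{j+1}}1/z$.
- Otherwise let $F$ be the quadratic part of $H$. Here $\xi''=z^{-2}$ on the interval, so the ground state energy of $F$ is $d\sqrt{\xi''(t_j)}=\int_{t_j}^{t_{j+1}}1/z+O(d^2)$. The mixture of $H-F$ on this sphere has derivative $O(d^3)$ at $1$. A constant trial function in Proposition 1.1 then gives $|H-F|\le Cd^{3/2}N$ w.o.p.

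In both cases Lemma 2.5 applies to $F$. Under its conditioning at $x$, the part of $H(x+v)$ of degree at least $2$ in $v\perp x$ is unaffected, and is independent of $\nabla H(x)$. So on $\{x,\nabla H(x)\}^\perp$, the field $H(x+v)-H(x)$ is a copy of $H^{t_{j+1}}$.

By induction, conditionally w.o.p. this copy has a pair $v,v'$ as in the claim, with $\eta/2$ in place of $\eta$. By Lemma 2.5, w.o.p. such a pair exists when $x$ is a global maximizer of $F$. Then $x+v$ and $x+v'$ satisfy the claim for $j$.

Finally $H^0=H_N$ and $e_0\ge\mathrm{GS}-C'\sqrt\Delta$. Take $\eta+C'\sqrt\Delta\le\min(\delta,\varepsilon^{2k+1})$ and increase $C$. $\square$

*Proof of Corollary 1.5.* W.o.p. a global maximizer $\sigma$ lies in $A_{\delta^2}$. If its cluster in $A_\delta$ contains a point at overlap $1-\varepsilon$, then Theorem 1.4(a) gives
$$
\delta\ge D_\varepsilon(\sigma)\ge\tfrac m2g(1-\varepsilon)-C\delta.
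$$
Hence $\varepsilon\le C\delta^{1/(k+2)}$. In the 1-RSB case, Theorem 1.4(c) gives $D_\varepsilon(\sigma)\le\delta$ for $\varepsilon=\kappa\delta^{1/(k+2)}$, because $2k+1\ge k+2$. $\square$

### 2.5 Proof of Theorem 1.6

Assume the hypotheses of Theorem 1.6, so that $z$ is affine. Put $a=1-\varepsilon$, with $\varepsilon$ small.

**Lemma 2.8.** *Both $[0,a]$ and $[a,1]$ are one-step intervals. Their minimizers satisfy $y_1=z+O(\varepsilon^{k+1})$ and $y_2=z+O(\varepsilon^k)$, and $m_2\to m$. The mixture $\xi_{[a,1]}$ is strictly 1-RSB, and $g_{[a,1]}(1-\theta\varepsilon)\asymp\varepsilon^{k+2}$ for each fixed $\theta\in(0,1)$. Moreover*
$$
\mathrm{GS}-C\varepsilon^{2k+1}\le E_1+E_2\le\mathrm{GS}.\tag{2.5}
$$

*Proof.* On $[0,a]$ we solve the equations $\int_0^a(y^{-2}-\xi'')u^i\,du=0$, $i=0,1$, for affine $y$. At $y=z$ the left sides equal $-\int_a^1g''u^i\,du=O(\varepsilon^{k+1})$. The Jacobian $-2\big(\int_0^az^{-3}u^{i+j}du\big)_{i,j}$ is uniformly invertible. So there is a solution $y_1=z+O(\varepsilon^{k+1})$.

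Then $g_{[0,a]}''=g''+O(\varepsilon^{k+1})$. This is positive on a fixed neighborhood of $0$, since $g''(0)>0$. It is also positive on $[1-\varepsilon_0,a]$, where $g''\ge\kappa\varepsilon^k$. As $g_{[0,a]}$ and its derivative vanish at both endpoints, it is non-negative on these two regions. Between them it converges uniformly to $g>0$.

On $[a,1]$, write $y(1-\varepsilon u)=z(1-\varepsilon u)+\varepsilon^kl(u)$ with $l$ affine on $[0,1]$. The function $\varepsilon^{-k}(y^{-2}-\xi'')(1-\varepsilon u)$ extends smoothly to $\varepsilon=0$, where it equals
$$
Bu^k-2z(1)^{-3}l(u)
$$
for some $B>0$. By the implicit function theorem, we can choose $l=l_\varepsilon$ smoothly in $\varepsilon$ to make it orthogonal to affine functions. This defines $y_2$, with $m_2=m+O(\varepsilon^{k-1})$.

The functions $\psi_\varepsilon(u)=\varepsilon^{-k-2}g_{[a,1]}(1-\varepsilon u)$ vanish together with their derivatives at $0$ and $1$, and converge in $C^2$ to some $\psi$. Since $k\ge2$, the function $\psi''$ is strictly convex. Being orthogonal to affine functions, it has signs $+,-,+$ and is positive at both endpoints. So $\psi>0$ on $(0,1)$, and the same holds for $\psi_\varepsilon$ when $\varepsilon$ is small.

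The upper bound in (2.5) follows by using $z$ as a trial function on both intervals. The lower bound follows from Lemma 2.3 and $E_2\ge\int_a^1\sqrt{\xi''}$. $\square$

We now use Lemma 2.6 with $n=2$ and $a_1=a$. The overlap with $x_1$ is unconstrained, so every slice at a given overlap with $x_2$ must be controlled.

**Lemma 2.9.** *There is $\theta=\theta(\xi)\in(0,1/100]$ such that for small $\varepsilon$, every slice with $b_2=q:=1-\theta\varepsilon$ has $V\le\mathrm{GS}-\kappa\varepsilon^{k+2}$.*

*Proof.* Write $b=b_1$, and regard (2.2) as a function $U(b)$. Until $\theta$ is chosen, constants are independent of it. Since
$$
s=q^2+\frac{(b-aq)^2}{a\varepsilon}\le1,\tag{2.6}
$$
we have $|b-a|\le(\sqrt{2\theta}+\theta)\varepsilon\le\varepsilon/6$.

At $b=a$, the quantity $U(a)-E_1$ is exactly (2.2) with $n=1$ for the mixture $\xi_{[a,1]}$ at overlap $1-\theta$. So (2.3) and (2.5) give
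$$
U(a)\le\mathrm{GS}-\tfrac12m_2\,g_{[a,1]}(q).\tag{2.7}
$$

Differentiating (2.2), and using (1.5) in the denominators of $P$, we find
$$
\begin{aligned}
U'(b)={}&\big(1-wy_2(a)\xi''(b)\big)\cdot\frac1\varepsilon\Big(\frac{q-b}w-y_2(1)\big(\xi'(q)-\xi'(b)\big)\Big)\\
&-\big(1-wy_1(a)\xi''(b)\big)\cdot\frac1a\Big(\frac bw-y_1(0)\xi'(b)\Big).
\end{aligned}
$$
Replace $y_1,y_2$ by $z$, replace $\xi''$ by $z^{-2}$, and replace $\xi'(u)$ by $u/(z(0)z(u))$. By Lemma 2.8, (2.1) and (2.4), each of the four factors changes by $O(\varepsilon^k)$. The first and third both become $1-z(a)z(q)/z(b)^2$. The second and fourth become
$$
\frac{m(q-b)}{z(q)z(b)}\cdot\frac{1-b}\varepsilon\qquad\text{and}\qquad\frac{m(q-b)}{z(q)z(b)}\cdot\frac ba.
$$
All of these are $O(\varepsilon)$. Therefore
$$
U'(b)=\Big(1-\frac{z(a)z(q)}{z(b)^2}\Big)\frac{m(q-b)}{z(q)z(b)}\cdot\frac{a-b}{a\varepsilon}+O(\varepsilon^{k+1}).
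$$
The bracket equals $m(a+q-2b)/z(1)+O(\varepsilon^2)$. Both $a+q-2b$ and $q-b$ are at least $\varepsilon/2$. Integrating from $a$ to $b$ and absorbing the error by the AM–GM inequality gives
$$
U(b)\le U(a)-\kappa_0\varepsilon(b-a)^2+C\varepsilon^{2k+1}\tag{2.8}
$$
for some $\kappa_0=\kappa_0(\xi)>0$.

If $s\le q$, then $V\le U(b)$. If $s>q$, we use the constant trial function $w$ on $[s,1]$ instead. By (1.4),
$$
V\le U(b)+\frac12\int_q^1w^3(\xi''-w^{-2})^2\le U(b)+C\theta^3\varepsilon^3+C\varepsilon^{2k+1}.
$$
In this case (2.6) forces $|b-a|\ge(\sqrt{aq\theta}-\theta)\varepsilon\ge\sqrt\theta\,\varepsilon/2$. The negative term in (2.8) then has size at least $\kappa_0\theta\varepsilon^3/4$. Fix $\theta$ small enough that this exceeds $C\theta^3\varepsilon^3$.

In both cases $V\le U(a)+C\varepsilon^{2k+1}$. Since $2k+1>k+2$, the result follows from (2.7) and Lemma 2.8. $\square$

*Proof of Theorem 1.6.* Choose $\varepsilon\asymp\delta^{1/(2k+1)}$ so that $E_1+E_2\ge\mathrm{GS}-\delta/2$. For small $\delta$, Lemma 2.9 gives $V\le\mathrm{GS}-2\delta$ on all slices with $b_2=q$.

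Call $\sigma$ *enclosed* if no point of $A_\delta$ has overlap $q$ with it. A component of $A_\delta$ containing an enclosed point has diameter at most $2\sqrt{2\theta\varepsilon N}<\sqrt{\varepsilon N}$. By Lemma 2.6, if we condition at both levels with a small tolerance below $\delta/4$, then $x_2$ is enclosed w.o.p.

Now condition only at level $1$. Since $x_1$ is critical, $F_2$ has no linear part, so it is a Hamiltonian with mixture $\xi_{[a,1]}$. Lemma 2.5 gives $\delta'\in(0,\delta/4)$ such that w.o.p. $x_1+v$ is enclosed for every critical point $v$ of $F_2$ in
$$
A'=\{v:F_2(v)/N\ge E_2-\delta'\}.
$$
Note that $x_1+A'\subseteq A_\delta$. Each component of $A'$ contains a critical point of $F_2$, namely a maximizer on that component. Hence every component of $A_\delta$ which meets $x_1+A'$ has diameter less than $\sqrt{\varepsilon N}$.

By Proposition 1.7(4), w.o.p. $A'$ contains $e^{cN}$ points at pairwise distance at least $\sqrt{\varepsilon N}$. So, conditionally w.o.p., $A_\delta$ has $e^{cN}$ points in distinct components with pairwise overlaps at least $1-2\varepsilon$. This estimate is uniform in the level-$1$ data.

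Apply Lemma 2.5 to $F_1$, taking $\mathcal B(x_1)$ to be the failure of this last event. A global maximizer of $F_1$ is w.o.p. among the critical points covered by that lemma, so the event holds w.o.p. without conditioning. The points lie in one cluster because $2\varepsilon\le\varepsilon_0$. $\square$

## 3 Examples of Every Contact Order

Fix $k\ge1$ and put $n=k+1$. For large $M$, define
$$
z(q)=\frac{1+M(1-q)}{\sqrt{1+M}},\qquad\xi_0(q)=\int_0^q\frac{u\,du}{1+M(1-u)}.
$$
Then $\xi_0''=z^{-2}$, so $\xi_0$ is the logarithmic mixture of [Sel24, Remark 1.15]. Its Taylor coefficients are non-negative, but it is not even.

We will construct an even polynomial mixture $\xi$ with $\xi''(0)=0$ such that
$$
g:=\xi_0-\xi\ \text{ is positive on }(0,1)\text{ and has a zero of order exactly }n+1\text{ at }1.\tag{3.1}
$$
This suffices. Indeed $g''=z^{-2}-\xi''$ and $g(0)=g'(0)=0$, while $\nu_z$ is supported at $0$. So Proposition 1.1 identifies $z$ as the minimizer for $\xi$, with $T=\{0,1\}$, $g''(0)>0$ and contact order $k$.

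We begin with the limiting problem in the variable $x=M(1-q)$.

**Lemma 3.1.** *There are $0=t_0<\dots<t_n$ and $\omega_0,\dots,\omega_n>0$ such that*
$$
\Psi(x)=\sum_{i=0}^n\omega_ie^{-t_ix}-\frac1{1+x}
$$
*is positive for $x>0$ and has a zero of order exactly $n$ at $0$.*

*Proof.* Take the Gauss–Radau rule for $e^{-t}dt$ on $[0,\infty)$, with nodes $0=t_0<\dots<t_n$. It has positive weights and is exact up to degree $2n$.

Interpolate $f(t)=e^{-xt}$ by a polynomial of degree at most $2n$, simply at $t_0$ and doubly at the other nodes. Then $f$ minus its interpolant equals
$$
\frac{f^{(2n+1)}(t')}{(2n+1)!}\,t\prod_{i\ge1}(t-t_i)^2\le0
$$
for some $t'\ge0$. So the rule exceeds $\int_0^\infty f(t)e^{-t}dt=1/(1+x)$ by a positive amount which is $O(x^{2n+1})$.

Now add a small positive multiple of the divided difference $(-1)^nf[t_0,\dots,t_n]$. This is a linear combination of the $e^{-t_ix}$, and it equals $x^ne^{-xt''}/n!$ for some $t''\in[0,t_n]$. The weights stay positive, and the zero at $0$ now has order exactly $n$. $\square$

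*Proof of Theorem 1.3.* **Matching derivatives.** Choose odd integers $p_i$ with $p_i/M\to t_i$ for $1\le i\le n$. For odd $d$ put $\pi_d(q)=q^d$, and extend to real $d\ge1$ by linear interpolation between consecutive odd integers. For $1\le d\le M/\sqrt{\log M}$, consider the odd polynomial
$$
f_d(q)=\omega_0\pi_d(q)+\sum_{i=1}^n\omega_i(d)\,q^{p_i}.
$$
We choose the $\omega_i(d)$ so that $f_d-\xi_0'$ vanishes to order at least $n$ at $q=1$.

As $M\to\infty$, in the variable $x$ we have
$$
\pi_d\to1,\qquad q^{p_i}\to e^{-t_ix},\qquad\xi_0'\to\frac1{1+x},
$$
locally in $C^n$ and uniformly in $d$. So the linear system for the $\omega_i(d)$ converges to an invertible Vandermonde system, whose solution is $(\omega_i)_{i\ge1}$. Hence the $\omega_i(d)$ exist, are continuous in $d$, and converge uniformly to $\omega_i>0$. By Taylor's formula,
$$
x^{-n}(f_d-\xi_0')\to x^{-n}\Psi(x)>0\tag{3.2}
$$
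uniformly in $d$ and in $x$ on compact subsets of $[0,\infty)$.

**Matching the value at $1$.** We have
$$
\xi_0(1)=\frac{\log M+O(1)}M,\qquad\int_0^1f_d=\omega_0\int_0^1\pi_d+O(1/M).
$$
The second quantity exceeds the first at $d=1$, and is smaller at $d=M/\sqrt{\log M}$. Fix a value of $d$ at which they are equal. Then $d\sim\omega_0M/\log M$.

Set $\xi(q)=\int_0^qf_d$. This is an even polynomial mixture with at most $n+2=k+3$ terms, all of degree at least $d-1$. In particular $\xi''(0)=0$. By (3.2), $g=\xi_0-\xi$ has a zero of order exactly $n+1$ at $1$.

**Positivity.** Let $q_1=1-1/d$. On $[q_1,1]$ we have $f_d\ge\omega_0q_1^{d+2}\ge\omega_0/3$ for large $M$. This exceeds $\xi_0'\le1/(1+x)$ when $x\ge3/\omega_0$. For $0<x\le3/\omega_0$, we have $f_d>\xi_0'$ by (3.2). Thus $g(q)=\int_q^1(f_d-\xi_0')>0$ on $[q_1,1)$.

It remains to treat $0<q\le q_1$. The function
$$
\Gamma(u)=\log\frac{\xi_0(e^{-u})}{\xi_0(1)}+(d-1)u
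$$
is convex because $\xi_0$ has non-negative coefficients, and $\Gamma(0)=0$. Moreover
$$
\xi_0(1)-\xi_0(q_1)\le M^{-1}\log(1+M/d)=o(\xi_0(1)),
$$
so $\Gamma(-\log q_1)\to1$. For large $M$, convexity gives $\Gamma(u)>0$ for all $u\ge-\log q_1$. Therefore
$$
\xi_0(q)>\xi_0(1)q^{d-1}=\xi(1)q^{d-1}\ge\xi(q)\qquad(0<q\le q_1).
$$
This proves (3.1). $\square$
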